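# How Many Numbers Make a Reputation? Tight Bounds for Fair Client Selection in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous round of Federated Learning (FL) lasts as long as its slowest participant. Fair selection schemes such as RBCS-F describe each client by one number, its estimated mean exchange time, although the expected length of a round depends on whole distributions. We ask how well a scheduler can do with $q$ numbers per client, when these may be any continuous statistics of that client's time distribution. Suppose that each round takes $m\ge3$ of $N\ge4m$ independent clients, and that every client must be selected at rate at least $\beta$. We prove that the best possible approximation ratio for the average round time is

$$1+\Theta\Big(\min\Big\{\frac{m}{\beta N},\ \big(m^{1/(4q)}-1\big)^2\Big\}\Big),$$

with absolute constants. Without fairness, the best single number loses a factor of order $\sqrt m$. Once fairness reserves a constant share of the slots, a single tail mean gives a constant ratio. A ratio of $1+\varepsilon$ takes $\Theta(\varepsilon^{-1/2}\log m)$ numbers, whatever the value of $\beta$.

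## 1 Introduction

### 1.1 Background

An FL server can usually involve only some of its clients in each round, and it must wait for all of those it selects. Favoring fast clients shortens the rounds but leaves the data of slow clients unused. Huang et al. [1] formalized this tension as a scheduling problem: minimize the average round time while guaranteeing each client a participation rate $\beta$. Their algorithm, RBCS-F, keeps a virtual queue and a *reputation* for each client. The reputation enters each decision as an estimate of the client's mean exchange time.

### 1.2 Motivations

The objective in [1] is an expected maximum, whereas RBCS-F minimizes a maximum of expectations. These can disagree. Two independent clients that take time 0 or 1 with equal probability have smaller means than two clients that always take 0.6, yet a round with the first pair lasts 0.75 on average. The regret proof in [1, Appendix C] passes over this difference by treating the slowest selected client as a fixed index.

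One remedy is to record every client's entire distribution. The appeal of a reputation, however, is that it is short. We therefore ask whether some other single number would work, how much additional numbers help, and how the fairness constraint affects the answer.

### 1.3 Contributions

1. We determine the optimal excess round time of $q$-number reputations up to absolute constants, simultaneously in $q$, $m$, $N$ and $\beta$ (Theorem 7).
2. We show that one tail mean per client achieves ratio $1+4.3\,m/(\beta N)$. The ordinary mean can lose a factor of order $\sqrt m$ even when $\beta=m/N$.
3. We construct reputations that determine the expected maximum of every set of at most $m$ clients within a factor $3.2\,m^{1/(2q)}$, or within $1+O((\log m/q)^2)$ when $q$ is large. Both work with the virtual queues of [1], including under random contexts and availability.
4. We prove matching lower bounds for every continuous reputation and every scheduler, without computational assumptions.

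To our knowledge, the tradeoff between the length of a per-client summary and the quality of a fair schedule has not been studied before.

## 2 Related Works

Time-aware client selection goes back to FedCS [2], and TiFL [3] groups clients into tiers by measured latency. Long-term participation guarantees through virtual queues appear in [4] and were brought to FL in [1] and later in [5]. For objectives that depend on more than the means, Chen et al. [6] learn the full distribution of each arm. Aoki and Nakamura [7] apply that approach to an expected longest delay, and give an example in which mean-based indices fail.

The closest line of work concerns *test scores*. Kleinberg and Raghu [8] showed that a single score, such as the mean of the top $1/m$ of a distribution, selects a team whose expected maximum is within a constant factor of the *largest* possible. Related results appear in [9], [10]. Algorithm 1 below uses their score. Our objective is the *smallest* expected maximum, for which no single score gives a constant factor in the absence of fairness.

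For estimating the value of every set of size at most $m$, Sekar, Vojnović and Yun [9] obtain a factor $O(\log m)$ from $m$ scores per item. Vojnović and Wang [11] obtain a constant factor from discretized distributions with $O(m\log m)$ support points. Both results cover wider classes of functions than the maximum. For the maximum, we improve them to a factor $1+\varepsilon$ from $O(\varepsilon^{-1/2}\log m)$ numbers, and prove that this count is optimal.

We borrow several classical ideas. Lemma 1 is the bound of Lai and Robbins [12], together with its known converse for independent variables (see [13]). Probing a convex set from an outer circle is Dudley's device [14]. Applying the Borsuk–Ulam theorem to continuous summaries follows DeVore, Howard and Micchelli [15].

## 3 Preliminary Introduction on Tail Means

Let $\tau\ge0$ have distribution function $F$ and finite mean. Define

$$\psi(y)=\mathbb E(\tau-y)^+,\qquad L(w)=\int_0^{\min(w,1)}F^{-1}(1-u)\,du .$$

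The *tail mean* $C(k)=kL(1/k)$ is the average of the top $1/k$ of the distribution, also known as the conditional value-at-risk [16]. The function $L$ is continuous, concave and nondecreasing, with $L(0)=0$. We use the standard identities

$$L(w)=\min_{z\ge0}\{wz+\psi(z)\}\quad(w>0),\qquad \psi(y)=\max_{0\le w\le1}\{L(w)-wy\}\quad (y\ge0). \tag{1}$$

Moreover, $\mathbb E[\tau\mathbf 1_E]\le L(\mathbb P(E))$ for every event $E$. If $Y\ge0$ is independent of $\tau$, then

$$\mathbb E\max(\tau,Y)=\mathbb EY+\mathbb E\psi(Y). \tag{2}$$

Distances between distributions are measured by $W_1(F,\tilde F)=\int|F-\tilde F|$. This distance bounds $\sup_w|L(w)-\tilde L(w)|$.

For independent times $\tau_n$, write $f(S)=\mathbb E\max_{n\in S}\tau_n$, and put $\kappa=e/(e-1)$.

**Lemma 1.** *Let $U(S)=\min_{z\ge0}\{z+\sum_{n\in S}\psi_n(z)\}$. Then $f(S)\le U(S)\le\kappa f(S)$. If $|S|\le m$, then also $\sum_{n\in S}L_n(1/m)\le U(S)$.*

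*Proof.* The first inequality follows from $\max_n\tau_n\le z+\sum_n(\tau_n-z)^+$. For the second, let $s(y)=\sum_{n\in S}\mathbb P(\tau_n>y)$. Independence gives

$$f(S)\ge\int_0^\infty(1-e^{-s(y)})\,dy\ge\kappa^{-1}\int_0^\infty\min\{1,s(y)\}\,dy.$$

The last integral equals $z+\sum_n\psi_n(z)$ at $z=\inf\{y\ge0:s(y)\le1\}$. The final claim follows by summing $L_n(1/m)\le z/m+\psi_n(z)$. ∎

## 4 Problem Formulation

We first describe the static problem, in which all clients are available and their distributions do not change. We then restore the contexts and availability of [1]. Throughout, $\mathcal N=\{1,\dots,N\}$, $m\ge3$, $N\ge4m$ and $0\le\beta\le m/N$.

### 4.1 Assumptions on the System Model

#### 4.1.1 Round time

Client $n$ has exchange time $\tau_n\sim F_n$, drawn afresh in every round and independently of the other clients. A *cohort* is a set $S$ of $m$ clients. Its expected round time is $f(S)$.

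#### 4.1.2 Fairness

A *schedule* is a probability distribution over cohorts, representing their long-run frequencies. It is *fair* if $\mathbb P(n\in S)\ge\beta$ for all $n$. We write

$$\phi=\beta N/m\in[0,1]$$

for the share of slots reserved by fairness, with $1/\phi=\infty$ when $\beta=0$.

#### 4.1.3 Reputations

A *reputation rule of length $q$* is a $W_1$-continuous map $\mathbf r$ from distributions to $\mathbb R^q$. Some regularity is necessary, since the digits of one real number can encode an entire distribution. Continuity also ensures that a reputation computed from a growing history converges to its true value. We assume that reputations are known exactly, in order to isolate the loss caused by their length.

### 4.2 An Offline Optimization Problem

In the static setting, problem P1 of [1] becomes

$$\mathrm{OPT}=\min\{\mathbb E f(S):\ S\text{ is drawn from a fair schedule}\}.$$

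A *scheduler* is any map from $(\mathbf r(F_1),\dots,\mathbf r(F_N))$ to a fair schedule.

**Definition 1.** The optimal ratio $\alpha_q$ is the infimum of all $\alpha$ for which some reputation rule of length $q$ and some scheduler satisfy $\mathbb Ef(S)\le\alpha\cdot\mathrm{OPT}$ on every instance.

### 4.3 Surrogates under the Lyapunov Framework

A *surrogate of distortion $D$* is a function $\hat f(S)$, determined by the reputations of the members of $S$, such that

$$\hat f(S)\le f(S)\le D\hat f(S)\qquad\text{whenever }|S|\le m.$$

In the dynamic model, an i.i.d. state $\omega_t$ specifies the available clients and their current distributions. Times are independent given the state. The server sees the current reputations and selects $m$ available clients, or all of them if fewer are available.

Here OPT denotes the infimum cost of fair randomized policies that depend only on $\omega_t$, and we assume it is finite. As in [1], let $Z_{1,n}=0$ and $Z_{t+1,n}=[Z_{t,n}+\beta-\mathbf 1\{n\in S_t\}]^+$. For $V>0$, choose

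$$S_t\in\arg\min_S\Big\{V\hat f_t(S)-\sum_{n\in S}Z_{t,n}\Big\}. \tag{3}$$

**Theorem 1.** *If a rule of length $q$ has a surrogate of distortion $D$, then $\alpha_q\le D$. In the dynamic model, policy (3) satisfies, for all $T$ and $n$,*

$$\frac1T\sum_{t\le T}\mathbb Ef_t(S_t)\le D\Big(\mathrm{OPT}+\frac N{2V}\Big),\qquad \frac1T\sum_{t\le T}\mathbb P(n\in S_t)\ge\beta-\sqrt{\frac{N+2V\,\mathrm{OPT}}T}.$$

*Proof.* In the static model, minimize $\mathbb E\hat f(S)$ over fair schedules.

The dynamic claim is the usual drift argument [17]. Compare (3) with a fair policy of cost $c$ that depends only on $\omega_t$. Its choice is independent of $Z_t$, so

$$\mathbb E\big[\tfrac12\|Z_{t+1}\|^2-\tfrac12\|Z_t\|^2+V\hat f_t(S_t)\big]\le N/2+Vc.$$

Sum over $t$ and let $c\downarrow\mathrm{OPT}$. Both claims follow, using $0\le f_t\le D\hat f_t$ and $Z_{T+1,n}\ge\sum_{t\le T}(\beta-\mathbf 1\{n\in S_t\})$. ∎

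## 5 Algorithms and Analysis

We present three designs and then analyze them. From now on, $R=m^{1/(2q)}$.

### 5.1 Algorithms Design

The first design is for the static problem. It uses only the order of the reputations.

> **Algorithm 1: Rotating windows (one number)**
> 1. Give client $n$ the reputation $c_n=C_n(m)$, and relabel so that $c_1\ge\dots\ge c_N$.
> 2. With probability $\phi$, select $m$ cyclically consecutive clients, starting at a uniformly random position.
> 3. Otherwise, select the last $m$ clients.

The second design uses tail means at geometrically spaced levels. Put $k_i=R^{2i-1}$ and $c_{n,i}=C_n(k_i)$ for $i=1,\dots,q$, and define

$$\check\psi_n(z)=\max_i\frac{(c_{n,i}-z)^+}{k_i},\qquad \hat f(S)=\kappa^{-1}\min_{z\ge0}\Big\{z+\sum_{n\in S}\check\psi_n(z)\Big\}. \tag{4}$$

Exchanging the minimizations over $S$ and $z$ solves (3) exactly, by a threshold search similar to that of [1].

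> **Algorithm 2: Threshold search (few numbers)**
> 1. List $z=0$ and all breakpoints of the piecewise linear functions $\check\psi_n$.
> 2. For each listed $z$, take the required number of available clients with the largest values of $Z_{t,n}-V\check\psi_n(z)/\kappa$.
> 3. Return the candidate set with the smallest objective in (3).

There are at most $Nq+1$ thresholds, so a round takes $O(N^2q^2)$ operations.

In the worst case, tail means at fixed levels locate a corner of $L$ only to first order in their spacing. The third design records the geometry of $L$ and achieves second-order accuracy. Fix $r\ge1$ equally spaced points $p_1,\dots,p_r$ on the circle of radius 2 centered at $(\frac12,\frac12)$, and let $J=\lceil\log_2m\rceil$.

> **Algorithm 3: Geometric reputation ($(J+1)(r+1)$ numbers)**
> 1. For $a=1,2^{-1},\dots,2^{-J}$, form the convex set $K_a=\{(u,v):0\le u\le1,\ 0\le v\le L(au)/L(a)\}$.
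> 2. Record $L(a)$, and record $L(a)\operatorname{dist}(p_i,K_a)$ for $i=1,\dots,r$. If $\tau=0$ almost surely, record zeros.
> 3. Let $\hat f(S)$ be the infimum of $f(S)$ over all distributions consistent with the records.

All three rules are continuous, because $L$ depends continuously on $F$ in the uniform norm and the distances in Algorithm 3 are bounded.

### 5.2 Theoretical Analysis

#### 5.2.1 Upper bounds and fairness guarantee

**Theorem 2.** *For $\beta>0$, Algorithm 1 is fair and has cost at most $(1+4.3/\phi)\,\mathrm{OPT}$.*

**Theorem 3.** *The surrogate (4) has distortion at most $2\kappa R<3.2\,m^{1/(2q)}$.*

**Theorem 4.** *The surrogate of Algorithm 3 has distortion at most $\exp(700/r^2)$.*

The proofs are in Appendices A, B and C.

#### 5.2.2 Lower bounds

Both lower bounds start from two distributions with identical reputations. The first makes the scheduler choose between clients that have these distributions. That argument weakens as $\phi$ grows, since everyone must then be served anyway. The second works for every $\beta$: the scheduler must still decide *with whom* certain clients are served. All the hard distributions are bounded.

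**Theorem 5.** *If $R\ge2$, then $\alpha_q\ge\min\{R,1/\phi\}/80$.*

**Theorem 6.** *Let $h=\min\{1,\ln(m/2)/(2q+2)\}$. For every $\beta\in[0,m/N]$, we have $\alpha_q\ge1+h^2/30000$.*

The proofs are in Appendices D and E.

#### 5.2.3 Impact of $q$ and $\beta$

**Theorem 7.** *There are absolute constants $c,c'>0$ such that, for all $m\ge3$, $N\ge4m$, $0\le\beta\le m/N$ and $q\ge1$,*

$$cM\le\alpha_q-1\le c'M,\qquad M=\min\Big\{\frac m{\beta N},\ \big(m^{1/(4q)}-1\big)^2\Big\}.$$

*Proof.* Write $E=(m^{1/(4q)}-1)^2$. Then $(\ln m/4q)^2\le E\le R$.

For the upper bound, Theorem 2 gives $\alpha_q-1\le4.3/\phi$. It remains to show that $\alpha_q-1=O(E)$. Put $\ell=J+1\le4\ln m$.

- If $q\ge60\ell$, use Theorems 1 and 4 with $r=\lfloor q/\ell\rfloor-1\ge q/(2\ell)\ge30$. They give $\alpha_q-1=O((\ln m/q)^2)=O(E)$.
- If $q<60\ell$, then $m^{1/(4q)}\ge e^{1/960}$, so $R=O(E)$. Theorems 1 and 3 apply.

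For the lower bound, Theorem 6 gives $\alpha_q-1=\Omega(\min\{1,E\})$, which suffices when $M\le160$. If $M>160$, then $R\ge2$, and Theorem 5 gives $\alpha_q-1\ge M/80-1\ge M/160$. ∎

For one number, the optimal ratio is $\Theta(\min\{\sqrt m,1/\phi\})$. Without fairness, a constant ratio takes $\Theta(\log m)$ numbers. For all sufficiently small $\varepsilon$ and every $\beta$, a ratio of $1+\varepsilon$ takes $\Theta(\varepsilon^{-1/2}\log m)$ numbers. Taking $\beta=0$ in Theorem 7 and applying Theorem 1 also shows that the smallest possible distortion of a surrogate is $1+\Theta(E)$.

*Remark.* The term $1/\phi$ is specific to static distributions. In the dynamic model, let a hard instance for $\beta=0$ occur with probability $m/N$, and let all times be zero otherwise. An informed server can use any cohort $S$ in the hard state and a uniformly random cohort disjoint from $S$ in the other state. Every client then has rate exactly $m/N$, at no extra cost. The lower bounds for $\beta=0$ therefore apply to every $\beta$ in that model.

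## 6 A Worked Example

We report no training experiments, but a direct calculation shows the difference between the mean and the tail mean. Take an integer $y\ge4$, and set $m=y^2$, $N=y^3$ and $\beta=m/N$. Let $m$ *bursty* clients take time $y$ with probability $1/y$, and time 0 otherwise. All other clients take time 1. Every mean equals 1.

Partitioning the clients into cohorts, with all bursty clients together, gives $\mathrm{OPT}<2$. Algorithm 1 assigns reputation $y$ to bursty clients and 1 to the others. A fraction less than $2/y$ of its windows contain a bursty client, so its cost is below 3.

Now place the bursty clients at uniformly random positions. For a fixed cohort, Hoeffding's comparison of sampling with and without replacement [18] bounds the probability of no burst by $(1-1/y^2)^m\le1/e$. Hence every scheduler that sees only the means has cost at least $(1-1/e)\sqrt m$ for some placement.

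## 7 Conclusion and Future Prospect

We have determined how the length of a reputation limits the speed of fair client selection. A substantial fairness requirement makes one well-chosen number sufficient up to a constant factor, but it does not reduce the order of the length needed for near-optimality.

We have not optimized the constants, and we do not claim an efficient solution of (3) for the surrogate of Algorithm 3. It would also be useful to quantify the cost of estimating these reputations online, and to identify the dependence structures under which short per-client summaries still suffice.

## Appendix A: Proof of Theorem 2

The windows select each client with probability $\phi m/N=\beta$, so the schedule is fair.

We use two lower bounds on OPT. For every realization of the times, a fair schedule includes the slowest of all $N$ clients with probability at least $\beta$. Also, Lemma 1 gives $\kappa f(S)\ge\sum_{n\in S}c_n/m$. Therefore

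$$\mathrm{OPT}\ge\beta f(\mathcal N),\qquad \mathrm{OPT}\ge\frac{\phi}{\kappa N}\sum_nc_n. \tag{5}$$

By (1), $c_n=z_n+m\psi_n(z_n)$ for some $z_n\ge0$. In particular $c_n\ge z_n$, so $\psi_n(c_n)\le\psi_n(z_n)\le c_n/m$. Consider a window $W_i=\{i,\dots,i+m-1\}$ that does not wrap around. Lemma 1 with $z=c_i$ gives

$$f(W_i)\le c_i+\sum_{n\in W_i}\psi_n(c_n)\le2c_i.$$

The wrapping windows have total probability $\phi(m-1)/N\le\beta$, and each costs at most $f(\mathcal N)$. Sorting and $N\ge4m$ give $c_{N-m+1}\le\frac4{3N}\sum_nc_n$. The total cost is thus at most

$$\beta f(\mathcal N)+\frac{2\phi}N\sum_nc_n+\frac{8(1-\phi)}{3N}\sum_nc_n\le\beta f(\mathcal N)+\frac8{3N}\sum_nc_n.$$

Apply (5), noting that $8\kappa/3<4.3$. ∎

## Appendix B: Proof of Theorem 3

By (1), $\check\psi_n\le\psi_n$. Hence $\hat f\le U/\kappa\le f$ by Lemma 1.

For the other direction, let $v\in[1/m,1]$, and choose $i$ with $vk_i\in[1/R,R]$. If $v\le1/k_i$, monotonicity gives $L_n(v)\le c_{n,i}/k_i\le Rc_{n,i}v$. If $v\ge1/k_i$, concavity gives $L_n(v)\le c_{n,i}v\le Rc_{n,i}/k_i$. In both cases, for every $z\ge0$,

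$$L_n(v)\le R\,c_{n,i}\min\{v,1/k_i\}\le R\big(zv+\check\psi_n(z)\big).$$

Let $w_n$ be the probability that $n$ is the slowest member of $S$, with ties broken by index. Put $v_n=\max\{w_n,1/m\}$, so that $\sum_{n\in S}v_n\le2$. Then

$$f(S)\le\sum_{n\in S}L_n(v_n)\le2R\Big(z+\sum_{n\in S}\check\psi_n(z)\Big).$$

Minimizing over $z$ gives $f(S)\le2\kappa R\hat f(S)$. ∎

## Appendix C: Proof of Theorem 4

Set $\eta=100/r^2$. We begin with a form of Dudley's construction [14].

**Lemma 2.** *If nonempty compact convex sets $K,\tilde K\subseteq[0,1]^2$ have the same distances from $p_1,\dots,p_r$, then their Hausdorff distance is at most $\eta$.*

*Proof.* Write $d_K$ for the distance to $K$, and parametrize the circle as $p(\theta)$. The gradient of $d_K^2$ is 2-Lipschitz, and it has norm at most 6 on the circle. Since $\|p'\|=\|p''\|=2$, the function $d_K^2(p(\theta))$ has a 20-Lipschitz derivative.

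The difference $d_K^2-d_{\tilde K}^2$ vanishes at angles spaced $2\pi/r$ apart. Its absolute value on the circle is therefore at most $40(2\pi/r)^2/8\le2\eta$. Both distances exceed 1 there, so $|d_K-d_{\tilde K}|\le\eta$ on the circle.

Now let $x\in K\setminus\tilde K$, and let $\tilde x$ be its nearest point in $\tilde K$. Extend the ray from $\tilde x$ through $x$ until it meets the circle at $p$. Then

$$d_{\tilde K}(p)=\|p-\tilde x\|=\|p-x\|+\|x-\tilde x\|\ge d_K(p)+\|x-\tilde x\|.$$

Thus $\|x-\tilde x\|\le\eta$. The same argument applies with the two sets exchanged. ∎

Let $\tau$ and $\tilde\tau$ have the same nonzero record. Lemma 2 gives, at every recorded scale $a$,

$$L(w)\le\tilde L(w+a\eta)+\eta\tilde L(a)\qquad(0\le w\le a).$$

For $w\in[a/2,a]$, concavity bounds the right side by $\lambda\tilde L(w)$, where $\lambda=1+4\eta$. For $w\le2^{-J}$, use the smallest scale, which is at most $1/m$. Together these give

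$$L(w)\le\lambda\tilde L(w+\eta/m)+\eta\tilde L(1/m)\qquad(0\le w\le1).$$

This also holds for the zero record. By (1), $\tilde L(w+\eta/m)\le(w+\eta/m)y/\lambda+\tilde\psi(y/\lambda)$. Subtracting $wy$ from the last display and maximizing over $w$ yields

$$\psi(y)\le\mathbb E(\lambda\tilde\tau-y)^++\frac{\eta y}m+\eta\tilde L(1/m)\qquad(y\ge0). \tag{6}$$

Take two families $(\tau_n)$ and $(\tilde\tau_n)$ with the same records, and a set $S$ with $|S|\le m$. Replace $\tau_n$ by $\lambda\tilde\tau_n$, one client at a time. Let $f_i$ be the expected maximum after $i$ replacements. Apply (2) and (6), with $Y$ the maximum of the other clients. Since $\mathbb EY\le f_i$,

$$f_{i-1}\le(1+\eta/m)f_i+\eta\tilde L_n(1/m).$$

Iterating and using Lemma 1,

$$f(S)\le e^\eta\Big(\lambda\tilde f(S)+\eta\sum_{n\in S}\tilde L_n(1/m)\Big)\le e^\eta(1+4\eta+\kappa\eta)\tilde f(S)\le e^{7\eta}\tilde f(S).$$

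Taking the infimum over $(\tilde\tau_n)$ gives $f\le e^{7\eta}\hat f$. The inequality $\hat f\le f$ holds by definition. ∎

## Appendix D: Proof of Theorem 5

We use the Borsuk–Ulam theorem in the following form. For every continuous map $g$ from the boundary of $[-1,1]^{q+1}$ to $\mathbb R^q$, some $x$ satisfies $g(x)=g(-x)$. After possibly replacing $x$ by $-x$, we may assume that $x_j=1$ for some $j\in\{0,\dots,q\}$.

Let $F_x$ be the distribution of

$$\sum_{i=0}^qR^{\,i+x_i/2}\,\xi_i,$$

where the $\xi_i$ are independent Bernoulli variables with means $R^{-2i}$. This family is continuous in $x$. Hence, for any reputation rule, there are $x$ and $j$ with $x_j=1$ and $\mathbf r(F_x)=\mathbf r(F_{-x})$. Call $F_x$ *slow* and $F_{-x}$ *fast*.

Put $k=\lceil R^{2j}\rceil\le m$ and $b=R^{j+1/2}$. The expected maximum of $k$ samples from $F_{x'}$ is at most

$$\sum_iR^{\,i+x'_i/2}\min\{1,kR^{-2i}\}\le2\sum_iR^{\,j-|i-j|+x'_i/2}.$$

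Since $R\ge2$, this is at most $6b$ for the slow distribution and at most $10b/R$ for the fast one.

The instance has three groups:

- $2k$ clients, of which a uniformly random half are slow and the others are fast;
- $m-k$ clients with time 0;
- all remaining clients, with constant time $b$.

The reputations, and hence the schedule, do not depend on which half is slow.

A cohort that meets the third group costs at least $b$. Any other cohort contains at least $k$ clients of the first group. Its number $d\le k$ of slow clients therefore has mean at least $k/2$. By concavity in $d$, its cost is at least

$$b\big(1-(1-R^{-2j})^d\big)\ge b\,(1-1/e)\,d/k.$$

Thus, for some choice of the slow half, the scheduler's cost is at least $0.3b$.

An informed scheduler can use a uniformly random cohort with probability $\phi$, at cost at most $b+6b+10b/R\le12b$. Otherwise it selects the fast clients and the zero-time clients. This schedule is fair, so

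$$\mathrm{OPT}\le12b\,(\phi+1/R)\le\frac{24b}{\min\{R,1/\phi\}}.$$

The claimed ratio follows. ∎

## Appendix E: Proof of Theorem 6

**Two distributions with the same reputation.** Put $\gamma=h^2/40$. For $x\in[-1,1]^{q+1}$, define $\chi_x(t)=x_i\sin^2(\pi t/h)$ on $[ih,(i+1)h]$ for $i=0,\dots,q$, and $\chi_x(t)=0$ elsewhere. This function is continuously differentiable, with $|\chi_x'|\le\pi/h$ and, almost everywhere, $|\chi_x''|\le2\pi^2/h^2$. Consider

$$\psi_x(y)=\frac{1+\gamma\chi_x(\ln y)}y,\qquad y\ge1.$$

We have $-\psi_x'(1)=1$ and $\psi_x'(\infty)=0$. Almost everywhere,

$$\psi_x''(y)=y^{-3}\big(2+2\gamma\chi_x-3\gamma\chi_x'+\gamma\chi_x''\big)>0.$$

Thus $-\psi_x'$ is the survival function of a variable on $[1,\infty)$ whose expected excess over $y$ is $\psi_x(y)$. Let $F_x$ be the distribution of this variable capped at $m$. All perturbations lie in $[1,\sqrt{m/2}]$, so the cap does not affect differences between the functions $\psi_x$.

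The family $F_x$ is continuous in $x$. By Borsuk–Ulam, there are $F_+=F_x$ and $F_-=F_{-x}$ with equal reputations and $x_j=1$. Set

$$u=e^{jh},\qquad z=e^{(j+1/2)h},\qquad b=e^{(j+1)h},\qquad k=\lceil u^2/10\rceil\le m/2.$$

The difference $\Delta=\psi_x-\psi_{-x}$ satisfies

$$\Delta(u)=\Delta(b)=0,\qquad \Delta(z)=2\gamma/z,\qquad |\Delta(y)|\le2\gamma/y.$$

Also, $1-F_\pm(u)=u^{-2}$ and $1-F_\pm(b)=b^{-2}\ge2/m$.

For $s\in\{+,-\}$, let $g_s(Y)$ be the expected maximum of $Y$ and $k$ independent samples from $F_s$. We have $g_s(z)\le z+k(1+\gamma)/z\le3z$.

Change the $k$ samples from $F_-$ to $F_+$ one at a time. By (2), $g_+(Y)-g_-(Y)$ is a sum of $k$ terms $\mathbb E\Delta(\max\{Y,M_i\})$, where $M_i$ is the maximum of the other $k-1$ samples. Here $\mathbb P(M_i>u)\le(k-1)u^{-2}\le1/10$.

For $Y=z$, each term is at least $1.6\gamma/z$. For any $Y$ with values in $\{u,b\}$, each term is at most $0.2\gamma/u\le0.4\gamma/z$. Since $k\ge z^2/(10e)$, every such $Y$ satisfies

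$$\big[g_+(z)-g_-(z)\big]-\big[g_+(Y)-g_-(Y)\big]\ge\frac{k\gamma}z\ge\frac{\gamma z}{28}. \tag{7}$$

In both instances below, a group $G$ of $k$ clients has the common distribution $F_s$. The scheduler must use the same schedule for the two signs. A bar denotes the average over $s$.

**The case $\beta=0$.** Give $m-k$ further clients constant time $z$, and give all the rest constant time $\bar g(z)$. Every cohort has average cost at least $\bar g(z)$. On the other hand, $\mathrm{OPT}_+\le\bar g(z)\le3z$ and $\mathrm{OPT}_-\le g_-(z)\le3z$.

Taking $Y=u$ in (7), or using the termwise bound directly, the scheduler's average excess is at least $(g_+(z)-g_-(z))/4\ge\gamma z/112$. Its ratio is therefore at least $1+\gamma/336$.

**The case $\beta>0$.** Add three groups to $G$:

- $A$ consists of $m$ clients with constant time $z$;
- $B$ consists of $m$ clients that take time $b$ with probability $p$, and time $u$ otherwise;
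- $O$ consists of the remaining clients, at least $m$ of them, with time 0.

We choose $p$ below. Let $Y_d$ be the maximum of $d$ clients from $B$, and put $\mu=\mathbb EY_m$. For a cohort with group counts $(n_G,n_A,n_B,n_O)$, define the reduced cost

$$H_s=f_s(S)-\frac zm\,n_A-\frac\mu m\,n_B.$$

We have $f_s(S)=\int_0^\infty\big(1-\prod_XF_X(y)^{n_X}\big)dy$, where $X$ runs over the four groups and $0^0=1$. Each product is convex in the counts, being an exponential of a linear function or a pointwise limit of such functions. Hence $H_s$ extends to a concave function on the polytope

$$\Big\{n\ge0:\ \sum_Xn_X=m,\ \ n_G\le k\Big\}.$$

At the three vertices with $n_G=0$, we have $H_s=0$. At the other three, $G$ is completed from a single group, and the values are

$$H_s^A=\ell_s(z),\qquad H_s^B=g_s(Y_{m-k})-\Big(1-\frac km\Big)\mu,\qquad H_s^O=\ell_s(0),$$

where $\ell_s(y)=g_s(y)-(1-k/m)y$.

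The function $\ell_s$ decreases on $[0,b]$. Indeed, since $k\le m/2$, on this interval

$$\ell_s'(y)=F_s(y)^k-1+k/m\le e^{-2k/m}-1+k/m<0.$$

It follows that $H_s^O\ge H_s^A$. It also follows that $H_s^B=\ell_s(u)\ge H_s^A$ at $p=0$, and $H_s^B=\ell_s(b)\le H_s^A$ at $p=1$. By continuity, we can choose $p$ so that

$$\bar H^A=\bar H^B=:H^*.$$

Note that $H^*\ge0$, because $g_s(z)\ge z$.

The concave function $\bar H-H^*n_G/k$ is nonnegative at all six vertices, and hence on the whole polytope. A fair schedule has $\mathbb En_G\ge\beta k$ and $\mathbb En_A,\mathbb En_B\ge\beta m$. Consequently, every fair schedule has average cost at least

$$\beta\,(z+\mu+H^*). \tag{8}$$

Now fix $X\in\{A,B\}$ and consider the following schedule.

- With probability $\beta$, select $G$ and a uniformly random set of $m-k$ members of $X$.
- With probability $\beta k/m$, select all of $X$.
- With probability $\beta$, select the whole of the other group in $\{A,B\}$.
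- Otherwise, select a uniformly random cohort from $O$.

The first three probabilities sum to less than 1. Every client outside $O$ has rate exactly $\beta$. Clients in $O$ have rate

$$\frac{m-\beta(2m+k)}{N-2m-k}\ge\beta.$$

The schedule is therefore fair, and its cost is $\beta(z+\mu+H_s^X)$. Taking $X=A$ shows that $\mathrm{OPT}_s\le\beta(z+b+3z)\le6\beta z$ for both signs.

Finally, use $X=A$ when $s=-$ and $X=B$ when $s=+$. By (7) with $Y=Y_{m-k}$, the average of the two resulting costs lies below (8) by at least $\beta\gamma z/112$. A scheduler with ratio $\alpha$ must therefore satisfy

$$(\alpha-1)\cdot6\beta z\ge\frac{\beta\gamma z}{112}.$$

This gives $\alpha-1\ge\gamma/672\ge h^2/30000$. ∎
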